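# Exact Performance and a Sharp Optimality Threshold for Noisy Directed Consensus Networks with Uniform Time-Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared $\mathcal H_2$-norm of stable first-order consensus networks with a uniform time-delay, independent unit noises, and an output that ignores the average state. Ghaedsharaf, Siami, Somarakis and Motee obtained an exact formula, monotonicity in the delay, and a fundamental limit for undirected graphs. We extend the formula to all directed graphs, including those with non-diagonalizable Laplacians, and show that every derivative with respect to the delay is positive. We then determine exactly when the undirected limit holds for all stable directed networks. It does so if and only if the condition number of the output matrix on the disagreement subspace is at most $(1+z)/(1-z)\approx6.665$, where $\cos z=z$. Above this threshold, a directed network with positive gains outperforms every undirected one, although no stable network falls below $10/11$ of the limit.

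## I. INTRODUCTION

*The aim of this paper* is to remove the symmetry assumption from the performance theory of noisy consensus networks with uniform time-delay, and to decide when directed couplings can beat the best undirected design.

*Literature Review:* Küchler and Mensch [2] computed the stationary variance of a scalar delay equation. The works [3], [4] studied its network counterpart and located the optimal gain when the output is the deviation from average. For undirected graphs and any output matrix with $C\mathbf 1=0$, Ghaedsharaf et al. [1, Thm. III.1] proved

$$\rho_{\rm ss}(L;\tau)=\tfrac12\operatorname{Tr}\big[C^TCL^\dagger\cos(\tau L)(M_n-\sin(\tau L))^\dagger\big],\tag{1}$$

where $M_n$ is the centering matrix. They deduced that $\rho_{\rm ss}$ increases with $\tau$ and obeys the sharp limit

$$\rho_{\rm ss}(L;\tau)\ \ge\ \rho^*:=\frac{\tau\|C\|_F^2}{2(1-\sin z)},\qquad \cos z=z.\tag{2}$$

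Directed graphs were left for separate study. Later work on architecture-dependent delays [5] and spatially invariant systems [6] also relies on orthogonal modes.

Without delay, directed networks are treated in [7], [8], the latter for arbitrary Jordan structure. Directed topologies with delay were taken up in [9]; we did not have that paper at hand and claim no novelty for normal Laplacians. For general systems with commensurate delays, the delay Lyapunov equation yields the $\mathcal H_2$-norm through a large matrix exponential [10], [11], and it supports gradient-based local optimization [12]. We know of no earlier result deciding whether (2) holds over all directed networks for a general $C$.

Our contributions concern stable networks with a uniform delay. Section III extends (1) to every directed graph and expands the result as a power series in $\tau$ with positive coefficients. Section IV contains the principal result, a necessary and sufficient condition on $C$ for (2) to hold over all directed networks. Section V gives a three-node example. The supporting lemmas are proved in the Appendix.

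## II. PRELIMINARIES AND DEFINITIONS

### A. Basic Definitions

We write $j=\sqrt{-1}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $s_1(Z)\ge s_2(Z)\ge\cdots$ are the singular values of $Z$. Powers and logarithms use principal branches. The columns of $U\in\mathbb R^{n\times(n-1)}$ form an orthonormal basis of the disagreement subspace $\mathbf 1^\perp$.

Let $A$ be a real square matrix, $\mathcal O$ a neighborhood of its spectrum, and $F$ holomorphic on $\mathcal O\times\mathcal O$. The standard two-variable functional calculus is

$$F_A[Z]=\frac1{(2\pi j)^2}\oint\!\!\oint F(\lambda,\nu)(\lambda I-A)^{-1}Z(\nu I-A^T)^{-1}\,d\lambda\,d\nu .$$

It satisfies $(FG)_A=F_A\circ G_A$ and respects locally uniform limits. If $F=f(\lambda)g(\nu)$, then $F_A[Z]=f(A)Zg(A)^T$.

### B. Noisy Directed Networks with Time-Delay

Agent $i$ applies the feedback $\sum_l k_{il}\big(x_l(t-\tau)-x_i(t-\tau)\big)$, where $\tau>0$. The network is

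$$\dot x(t)=-Lx(t-\tau)+\xi(t),\qquad y(t)=Cx(t),\tag{3}$$

where $\xi$ is white noise with identity covariance, $C\ne0$, and $C\mathbf 1=0$. The gains need not be symmetric or nonnegative, so $L$ is any real matrix with $L\mathbf 1=0$.

Put $A=U^TLU$ and $W=U^TC^TCU$. Since $U^TL=AU^T$, the disagreement $U^Tx$ obeys (3) with $A$ in place of $L$. The eigenvalues of $L$ are $\lambda_1=0$ together with the eigenvalues $\lambda_2,\dots,\lambda_n$ of $A$.

We call the network *stable* if its disagreement dynamics is exponentially stable. By [13], this holds exactly when $\lambda_2,\dots,\lambda_n$ lie in

$$\Omega_\tau=\{\lambda\ne0:\ \tau|\lambda|+|\arg\lambda|<\pi/2\}.$$

### C. Network Performance Measure

Let $X_\lambda$ solve $\dot X(t)=-\lambda X(t-\tau)$ with $X(0)=1$ and $X(t)=0$ for $t<0$. For fixed $t$, it is a polynomial in $\lambda$. It decays exponentially in $t$, uniformly on compact subsets of $\Omega_\tau$. For a stable network,

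$$\rho_{\rm ss}(L;\tau):=\lim_{t\to\infty}\mathbb E\,\|y(t)\|^2=\operatorname{Tr}[W\Sigma],\qquad \Sigma=\int_0^\infty X_A(t)X_A(t)^T\,dt\succ0 .$$

### D. Problem Statement

We seek a counterpart of (1) for all stable networks, and a description of the outputs for which (2) remains true. The difficulty is that the modes of a non-normal Laplacian are correlated, so they cannot be optimized one at a time.

## III. PROPERTIES OF THE PERFORMANCE ON DIRECTED GRAPHS

Define

$$K_\tau(\lambda,\nu)=\frac{\cos\tau p}{\lambda+\nu-2p\sin\tau p},\qquad p=\sqrt{\lambda\nu}.\tag{4}$$

Both $\cos\tau p$ and $p\sin\tau p$ are power series in $p^2$. We write $\cos\tau P$ and $P\sin\tau P$ for these series evaluated at $P^2=A\otimes A$.

**Theorem III.1.** *For every stable network (3), we have $\Sigma=(K_\tau)_A[I]$. Consequently,*

$$\rho_{\rm ss}(L;\tau)=\operatorname{Vec}(W)^T\cos(\tau P)\big(A\otimes I+I\otimes A-2P\sin\tau P\big)^{-1}\operatorname{Vec}(I).\tag{5}$$

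*If $L=\sum_i\lambda_iE_i$ is diagonalizable, with rank-one eigenprojections $E_i$, then*

$$\rho_{\rm ss}(L;\tau)=\sum_{i,l=2}^nK_\tau(\lambda_i,\lambda_l)\operatorname{Tr}[CE_iE_l^TC^T].\tag{6}$$

*Proof.* Let $\lambda,\nu\in\Omega_\tau$ and $u=\frac12(\log\lambda-\log\nu)$. Since $|p|\le(|\lambda|+|\nu|)/2$,

$$\tau|p|+|\operatorname{Im}u|<\pi/2.\tag{7}$$

With $a=\pi/2+\tau p$, the denominator in (4) equals

$$2p(\cosh u+\cos a)=4p\cos\tfrac{a+ju}2\cos\tfrac{a-ju}2 .$$

It is nonzero because $|\operatorname{Re}(a\pm ju)|<\pi$.

We apply the scalar argument of [2] to the cross-correlation $\Gamma(t)=\int_{\mathbb R}X_\lambda(s+t)X_\nu(s)\,ds$. This function is continuous, and

$$\Gamma'(t)=-\lambda\Gamma(t-\tau)\quad(t>0),\qquad \Gamma'(t)=\nu\Gamma(t+\tau)\quad(t<0).$$

Hence $\Gamma''=-p^2\Gamma$ on $(0,\tau)$, so $\Gamma'(\tau)=-p\Gamma(0)\sin\tau p+\Gamma'(0^+)\cos\tau p$. This gives the first identity below, and exchanging $\lambda$ and $\nu$ gives the second:

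$$\lambda\Gamma(-\tau)\cos\tau p=(\lambda-p\sin\tau p)\Gamma(0),\qquad \nu\Gamma(\tau)\cos\tau p=(\nu-p\sin\tau p)\Gamma(0).$$

Integrating $(X_\lambda X_\nu)'$ over $(0,\infty)$ yields $\lambda\Gamma(-\tau)+\nu\Gamma(\tau)=1$. Adding the two identities therefore shows that

$$\int_0^\infty X_\lambda X_\nu\,dt=K_\tau(\lambda,\nu).$$

The functional calculus now gives $\Sigma=(K_\tau)_A[I]$, and vectorization gives (5). Formula (6) follows because the impulse response is $\sum_{i\ge2}X_{\lambda_i}(t)CE_i$. ∎

**Remark III.2.** For symmetric $L$, orthogonal eigenprojections make the terms with $i\ne l$ vanish, and (6) becomes (1). Formula (5) can also be obtained by evaluating the matrix exponential of [10], [11]. The results below rest on positivity properties of the scalar kernel (4).

**Theorem III.3.** *Let $v_m(\omega)=\omega^m/(4\cosh\frac{\pi\omega}2)$ for even $m$, and $v_m(\omega)=\omega^m/(4\sinh\frac{\pi\omega}2)$ for odd $m$. For every stable network,*

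$$\rho_{\rm ss}(L;\tau)=\sum_{m=0}^\infty\frac{\tau^m}{m!}\int_{\mathbb R}v_m(\omega)\,\big\|CUA^{(m-1+j\omega)/2}\big\|_F^2\,d\omega .\tag{8}$$

*Thus, throughout the stable range, all derivatives of $\rho_{\rm ss}$ in $\tau$ are positive, and $c\mapsto\rho_{\rm ss}(cL;\tau)$ is strictly convex.*

*Proof.* By [14, §3.981] and analytic continuation,

$$\int_{\mathbb R}e^{ju\omega}\frac{\sinh a\omega}{\sinh\pi\omega}\,d\omega=\frac{\sin a}{\cosh u+\cos a}\qquad\text{if }|\operatorname{Re}a|+|\operatorname{Im}u|<\pi .$$

Take $a$ and $u$ as in the preceding proof. Then

$$K_\tau(\lambda,\nu)=\int_{\mathbb R}\frac{e^{ju\omega}}{4p}\left(\frac{\cosh\tau p\omega}{\cosh\frac{\pi\omega}2}+\frac{\sinh\tau p\omega}{\sinh\frac{\pi\omega}2}\right)d\omega=\sum_{m\ge0}\frac{\tau^m}{m!}\int_{\mathbb R}v_m(\omega)\lambda^{s}\nu^{\bar s}\,d\omega,$$

where $s=(m-1+j\omega)/2$. By (7), convergence is absolute and locally uniform on $\Omega_\tau\times\Omega_\tau$.

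Since $A$ is real, $(A^{\bar s})^T$ is the conjugate transpose of $A^s$, and (8) follows. Every coefficient is positive because $v_m>0$ almost everywhere, $CU\ne0$, and $A^s$ is invertible. Replacing $L$ by $cL$ multiplies the $m$th term by $c^{m-1}$, which proves the last assertion. ∎

## IV. OPTIMAL DIRECTED TOPOLOGIES

Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest values of $\|Cx\|$ over unit vectors $x\perp\mathbf 1$. With $z=0.7390851\ldots$, put

$$\kappa=\frac{1+z}{1-z}=6.6653\ldots$$

**Theorem IV.1.** *Fix $\tau>0$ and $C\neq0$ with $C\mathbf 1=0$, and let $\rho^*$ be as in (2).*

*(i) If $\sigma_{\max}\le\kappa\sigma_{\min}$, every stable network (3) satisfies $\rho_{\rm ss}(L;\tau)\ge\rho^*$. Equality holds exactly when $L=\frac z\tau(I-\mathbf 1q^T)$ with $q^T\mathbf 1=1$.*

*(ii) If $\sigma_{\max}>\kappa\sigma_{\min}$, some stable, balanced directed network with positive gains satisfies $\rho_{\rm ss}(L;\tau)<\rho^*$.*

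*(iii) In either case, every stable network satisfies $\rho_{\rm ss}(L;\tau)\ge\frac{10}{11}\rho^*$.*

*Proof.* Since $\rho_{\rm ss}(L;\tau)=\tau\rho_{\rm ss}(\tau L;1)$, assume $\tau=1$ and write $K=K_1$. Here and in the Appendix we use

$$K_*=K(z,z)\approx1.53192,\qquad \eta=\frac{2\kappa}{1+\kappa^2}=\frac{1-z^2}{1+z^2}\approx0.29345,$$

$$\gamma=\tfrac54K_*z^2\approx1.04601,\qquad R=\tfrac76 .$$

Note that $\rho^*=K_*\operatorname{Tr}W$ and $\gamma(1-\eta)>0.739$. We also set

$$\lambda=z(1+\zeta),\quad \nu=z(1+\zeta'),\quad h=1-\frac{K_*}{K},\quad Q(Z)=ZZ^T-\frac\eta2\big(Z^2+(Z^2)^T\big).$$

For a symmetric matrix $H$, let $\Phi(H)=\operatorname{Tr}\varphi(H)$, where

$$\varphi(t)=\begin{cases}\kappa^2t,&t\le0,\\ t/(1-t),&0\le t\le\frac45,\\ 25t-16,&t\ge\frac45.\end{cases}$$

*Step 1: Normalizing the covariance.* Stability does not bound $\|A\|$, but it does give a bound in suitable coordinates. Put

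$$B=\Sigma^{-1/2}A\Sigma^{1/2},\qquad Y=B/z-I .$$

Theorem III.1 gives $(1/K)_A[\Sigma]=I$, and hence $(1/K)_B[I]=\Sigma^{-1}$. By Lemma A.1(a),

$$0\prec\Sigma^{-1}\preceq B+B^T-\tfrac54BB^T=\tfrac45I-\tfrac54\big(B-\tfrac45I\big)\big(B-\tfrac45I\big)^T .$$

Therefore $\|B-\frac45I\|\le\frac45$, and $\|Y\|\le\frac8{5z}-1<R$.

*Step 2: A decomposition.* Let $H=h_B[I]=I-K_*\Sigma^{-1}$, and define

$$g(\zeta)=h(\lambda,z),\qquad r(\zeta)=(1-\eta)g(\zeta)+\tfrac\eta2h(\lambda,\lambda).\tag{9}$$

With $f_m$ from Lemma A.1(a), put $\phi_m=\sqrt{K_*}\,(f_m-f_m(z))$. Since $h(z,z)=0$, that lemma gives

$$h(\lambda,\nu)=g(\zeta)+g(\zeta')+\gamma\zeta\zeta'+\sum_m\phi_m(\lambda)\phi_m(\nu).\tag{10}$$

Setting $\nu=\lambda$ shows that $r=g+\frac\eta2\big(\gamma\zeta^2+\sum_m\phi_m^2\big)$. Consequently,

$$H=H_1+\sum_mQ(\phi_m(B)),\qquad H_1=\gamma Q(Y)+r(Y)+r(Y)^T.\tag{11}$$

*Step 3: Proof of (i).* The eigenvalues of $H$ are below $1$, and $\Sigma/K_*-I=H(I-H)^{-1}$. In an orthonormal eigenbasis of $H$, the diagonal entries of $W$ lie in $[\sigma_{\min}^2,\kappa^2\sigma_{\min}^2]$. Also, $t/(1-t)\ge\varphi(t)$ on $[0,1)$, and $t/(1-t)\ge t$ for $t<0$. Hence

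$$\rho_{\rm ss}-\rho^*=K_*\operatorname{Tr}[WH(I-H)^{-1}]\ge K_*\sigma_{\min}^2\,\Phi(H).$$

By (11), Lemma A.2 and continuity, $\Phi(H)\ge\Phi(H_1)$. By Lemma A.1(c), $r(Y)=-Y^3N$ with

$$N=r_2I+Y\sum_{m\ge3}r_mY^{m-3},$$

and this $N$ satisfies the hypotheses of Lemma A.3. Thus $\Phi(H_1)\ge0$, strictly unless $Y=0$.

The condition $Y=0$ means $A=zI$, which does give $\rho_{\rm ss}=\rho^*$. Finally, $A=zI$ is equivalent to $U^T(L-zI)=0$. Together with $L\mathbf 1=0$, this is the stated form of $L$.

*Step 4: Proof of (ii).* Let $e_1,e_2$ be orthonormal eigenvectors of $W$ for $\sigma_{\max}^2$ and $\sigma_{\min}^2$. For $Z=e_1e_2^T+\kappa e_2e_1^T$, direct multiplication gives

$$Q(Z)=\frac{\kappa^2-1}{\kappa^2+1}\big(\kappa^2e_2e_2^T-e_1e_1^T\big).$$

Take $L=zU(I+\varepsilon Z)U^T$. Its row and column sums vanish. For small $\varepsilon$ it is stable and has positive gains, because it is close to $zM_n$. By Lemma A.1(b) and $K=K_*/(1-h)$,

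$$\rho_{\rm ss}-\rho^*=\frac{K_*^2(1+z^2)}2\cdot\frac{\kappa^2-1}{\kappa^2+1}\big(\kappa^2\sigma_{\min}^2-\sigma_{\max}^2\big)\varepsilon^2+O(\varepsilon^3).$$

This is negative for small $\varepsilon\ne0$.

*Step 5: Proof of (iii).* By Lemma A.1(c), $g(Y)=YG$ with $\|G\|\le0.32$. Applying (10) and completing the square gives

$$H\succeq\gamma YY^T+YG+G^TY^T\succeq-\gamma^{-1}G^TG\succeq-\tfrac1{10}I .$$

Hence $\Sigma\succeq\frac{10}{11}K_*I$. ∎

**Remark IV.2.** Part (i) covers the three coherency measures listed in [1], all of which have $W=I$. The choice $q=\mathbf 1/n$ is the complete graph found there. Taking $q$ to be a coordinate vector gives a directed star, which attains the same value with $n-1$ links. For $n\ge3$, every scalar output falls under part (ii).

## V. NUMERICAL EXAMPLE

**Example V.1.** Let $n=3$, $\tau=1$ and $y=x_1-x_2$. By (2), every stable undirected network has $\rho_{\rm ss}\ge2K_*>3.063$.

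Take $k_{12}=\frac23$, $k_{13}=\frac1{12}$, $k_{31}=\frac34$, and all other gains zero. Then $C=\frac16(3,-2,-1)+\frac16(3,-4,1)$ is a sum of left eigenvectors of $L$ for the eigenvalues $1$ and $\frac12$. Formula (6) gives

$$\rho_{\rm ss}=\tfrac1{36}\big[14K(1,1)+26K(\tfrac12,\tfrac12)+32K(1,\tfrac12)\big]\approx3.043 .$$

The diagonal values, about $1.704$ and $1.686$, both exceed $K_*$. The improvement comes from the cross term $K(1,\frac12)\approx1.308$.

## VI. DISCUSSION AND CONCLUSION

For stable networks with a uniform delay, neither the exact formula nor monotonicity in the delay requires symmetric couplings. The undirected limit extends to all directed networks precisely when $\sigma_{\max}\le\kappa\sigma_{\min}$, and this threshold does not depend on the number of agents.

We have not determined the optimal network above the threshold, and we do not claim that the constant $10/11$ is sharp. Nonuniform delays are not covered.

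## APPENDIX

**Lemma A.1.** *With the notation of Section IV, the following hold.*

*(a) There are real polynomials $f_m$, with $\sum_m|f_m|^2$ locally uniformly convergent on $|\lambda|<\pi/2$, such that*

$$1/K(\lambda,\nu)=\lambda+\nu-\tfrac54\lambda\nu-\sum_mf_m(\lambda)f_m(\nu)\qquad(|\lambda|,|\nu|<\pi/2).$$

*(b) Near $\zeta=\zeta'=0$,*

$$h=\tfrac12K_*(1+z^2)\big[\zeta\zeta'-\tfrac\eta2(\zeta^2+\zeta'^2)\big]+O(|\zeta|^3+|\zeta'|^3).$$

*(c) For $|\zeta|<3$, the functions (9) have expansions $g=-\sum_{m\ge1}g_m\zeta^{m+1}$ and $r=-\sum_{m\ge2}r_m\zeta^{m+1}$, where*

$$\sum_{m\ge1}|g_m|R^m\le0.32,\qquad |r_2|\le0.053,\qquad \sum_{m\ge3}|r_m|R^{m-3}\le0.0105 .$$

*Proof.* (a) Let $t_i=\frac{2(-1)^i}{(2i+1)\pi}$ for $i\ge0$. The classical partial fractions

$$\sec p=\sum_i\frac{2t_i}{1-t_i^2p^2},\qquad p\tan p=\sum_i\frac{2t_i^2p^2}{1-t_i^2p^2}$$

give

$$\frac1K=(\lambda+\nu)\sec p-2p\tan p=2\sum_i\left[1-\frac{(1-t_i\lambda)(1-t_i\nu)}{1-t_i^2\lambda\nu}\right].\tag{12}$$

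Expand $(1-t_i^2\lambda\nu)^{-1}=\sum_l(t_i^2\lambda\nu)^l$. The sums $2\sum_it_i^m$ equal $1,1,\frac12,\frac13$ for $m=1,2,3,4$. Keeping only $l=0,1$ in (12) therefore gives

$$\lambda+\nu-\lambda\nu-\lambda\nu\Big[1-\tfrac{\lambda+\nu}2+\tfrac{\lambda\nu}3\Big]=\lambda+\nu-\tfrac54\lambda\nu-\tfrac13\lambda(\lambda-\tfrac32)\,\nu(\nu-\tfrac32).$$

Take for the $f_m$ the polynomial $\lambda(\lambda-\frac32)/\sqrt3$ and the polynomials $\sqrt2\,(t_i\lambda)^l(1-t_i\lambda)$ with $i\ge0$, $l\ge2$. Convergence follows from $|t_i|\le2/\pi$ and $\sum_it_i^4<\infty$.

(b) With $u$ as in Section III,

$$\frac{K_*}K=F(p)\Big[1+\frac{\cosh u-1}{1-\sin p}\Big],\qquad F(p)=\frac{2K_*p(1-\sin p)}{\cos p}.$$

Since $(\log F)'=1/p-\sec p$, we have $F(z)=1$, $F'(z)=0$ and $F''(z)=-(1+\sin z)/z^2=-2K_*$. Thus $h=K_*[(p-z)^2-u^2]$ up to third-order terms. Now substitute the first-order expressions $p-z=z(\zeta+\zeta')/2$ and $u=(\zeta-\zeta')/2$.

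(c) By (b), $g=O(\zeta^2)$, $r=O(\zeta^3)$ and $g_1=K_*(1-z^2)/4<0.174$. Put

$$w_i=zt_i,\quad a_i=\frac{2K_*w_i}{(1+w_i)^2},\quad \epsilon_i=\frac{w_i^2}{1-w_i^2},\quad \theta_i=\frac{-w_i}{1+w_i}.$$

Subtracting from (12) its value at $(z,z)$ gives

$$h(\lambda,z)=-\sum_i\frac{a_i\zeta}{1-\epsilon_i\zeta},\qquad h(\lambda,\lambda)=-2\sum_i\frac{a_i\zeta}{1-\theta_i\zeta}.$$

All $\epsilon_i$ and $|\theta_i|$ are below $\frac13$, so these functions are holomorphic for $|\zeta|<3$, and

$$g_m=\sum_ia_i\epsilon_i^m,\qquad r_m=\sum_ia_i\big[(1-\eta)\epsilon_i^m+\eta\theta_i^m\big].$$

The first two sets of parameters, with errors below $10^{-5}$, are:

| $i$ | $a_i$ | $\epsilon_i$ | $\theta_i$ |
|---|---|---|---|
| 0 | 0.66665 | 0.28433 | −0.31997 |
| 1 | −0.67592 | 0.02522 | 0.18601 |

Their joint contributions to $r_2,r_3,r_4,r_5$ are positive and below $0.051$, $0.00314$, $0.0049$ and $0.00018$, respectively. Summing geometric series in absolute value bounds their contribution to $\sum_{m\ge6}|r_m|R^{m-3}$ by $0.00115$.

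For $i\ge2$ we have $-0.0673<w_i<0.0942$. Hence

$$|\theta_i|<0.087,\qquad \epsilon_i<0.104|\theta_i|,\qquad |a_i|\theta_i^2<4.05|w_i|^3 .$$

Since $\sum_{i\ge2}(2i+1)^{-3}<\frac1{64}$, it follows that $\sum_{i\ge2}|a_i|\theta_i^2<0.0066$. These indices therefore contribute at most $0.002\,(0.087)^{m-2}$ to $|r_m|$. Thus $|r_2|\le0.053$, and

$$\sum_{m\ge3}|r_m|R^{m-3}\le0.00314+0.0049R+0.00018R^2+0.00115+0.0002<0.0105 .$$

The same data give

$$\sum_{m\ge1}|g_m|R^m\le0.174R+\sum_i\frac{|a_i|(\epsilon_iR)^2}{1-\epsilon_iR}\le0.203+0.111<0.32 .\qquad∎$$

**Lemma A.2.** *For real square matrices $H=H^T$ and $Z$, we have $\Phi(H+Q(Z))\ge\Phi(H)$.*

*Proof.* With $V=(\kappa Z-Z^T)/\sqrt{\kappa^4-1}$, expansion gives $Q(Z)=\kappa^2VV^T-V^TV$. The function $\varphi$ is continuous and its slopes lie in $[1,\kappa^2]$. By monotonicity of ordered eigenvalues, adding $\kappa^2VV^T$ raises $\Phi$ by at least $\kappa^2\|V\|_F^2$. Subtracting $V^TV$ then lowers it by at most the same amount. ∎

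**Lemma A.3.** *Let $Y$ and $N_1$ be commuting real matrices with $\|Y\|\le R$ and $\|N_1\|\le n_1:=0.0105$. Let $N=r_2I+YN_1$, where $r_2$ is real and $|r_2|\le0.053$. Then*

$$H_1=\gamma Q(Y)-Y^3N-(Y^3N)^T$$

*satisfies $\Phi(H_1)\ge0$, with strict inequality if $Y\ne0$.*

*Proof.* We have $\|N\|\le0.053+Rn_1\le n_0:=0.0653$. Split the space into the negative spectral subspace of $H_1$ and its orthogonal complement, either of which may be trivial. In this splitting, write

$$Y=\begin{bmatrix}a&b\\c&d\end{bmatrix},\qquad W_0=\begin{bmatrix}\kappa^2I&0\\0&I\end{bmatrix}.$$

Let $\varphi_0(t)=0$ for $t\le0$ and $\varphi_0(t)=\varphi(t)-t$ for $t\ge0$. This function is convex and nondecreasing, and it equals $t^2/(1-t)$ on $[0,\frac45]$. Moreover,

$$\Phi(H_1)=\operatorname{Tr}[W_0H_1]+\operatorname{Tr}\varphi_0(H_1).\tag{13}$$

We bound both terms using the singular values $s_i=s_i(Y)$. Put

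$$\alpha=\kappa\|a\|_F,\qquad \delta=\|d\|_F,\qquad E=\kappa b-c^T,$$

$$\beta=\max\big\{\kappa\|cb\|_F,\ \kappa\|b\,[c\ \ d]\|_F,\ \|Y^2\|_F\big\}.$$

*Step 1: The quadratic term.* Since $\eta(\kappa^2+1)=2\kappa$,

$$\operatorname{Tr}[W_0Q(Y)]=\alpha^2-\eta\kappa^2\operatorname{Tr}a^2+\delta^2-\eta\operatorname{Tr}d^2+\|E\|_F^2\ge(1-\eta)(\alpha^2+\delta^2)+\|E\|_F^2 .$$

*Step 2: The cubic term.* Let $S=YN$ and $T=Y^2N=SY$. Using $TY=YT$ and $T_{12}=S_{11}b+S_{12}d$, we get

$$\operatorname{Tr}[W_0Y^3N]=\kappa^2\operatorname{Tr}[T_{11}a]+\operatorname{Tr}[T_{22}d]+(\kappa^2+1)\big(\operatorname{Tr}[S_{11}bc]+\operatorname{Tr}[cS_{12}d]\big).$$

The first block row of $\kappa Y^2$ is $\kappa a[a\ \ b]+\kappa b[c\ \ d]$, which has Frobenius norm at most $R\alpha+\beta$. Hence

$$\kappa\|T_{11}\|_F\le n_0(R\alpha+\beta),\qquad \|T_{22}\|_F\le n_0\beta .$$

From $S=r_2Y+Y^2N_1$ we obtain $\kappa\|S_{11}\|_F\le n_0\alpha+n_1\beta$. From $S_{12}=aN_{12}+bN_{22}$ and $\|N_{12}\|\le Rn_1$ we obtain $\kappa\|cS_{12}\|_F\le R^2n_1\alpha+n_0\beta$. Also, $\kappa\|bc\|_F\le\beta$. By Cauchy–Schwarz,

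$$\begin{aligned}|\operatorname{Tr}[W_0Y^3N]|\le{}&n_0\alpha(R\alpha+\beta)+n_0\beta\delta+(1+\kappa^{-2})(n_0\alpha+n_1\beta)\beta\\&+(\kappa+\kappa^{-1})(R^2n_1\alpha+n_0\beta)\delta .\end{aligned}$$

Twice the right side is at most

$$0.153\alpha^2+0.195\alpha\delta+0.265\alpha\beta+1.021\delta\beta+0.022\beta^2 .$$

The arithmetic–geometric mean inequality gives

$$\begin{aligned}0.195\,\alpha\delta&\le0.206\alpha^2+0.047\delta^2,\\ 0.265\,\alpha\beta&\le0.380\alpha^2+0.047\beta^2,\\ 1.021\,\delta\beta&\le0.692\delta^2+0.377\beta^2 .\end{aligned}$$

The total is at most $0.739(\alpha^2+\delta^2)+\mu\beta^2$, with $\mu=0.45$. Since $\gamma(1-\eta)>0.739$, Step 1 yields

$$\operatorname{Tr}[W_0H_1]\ge\gamma\|E\|_F^2-\mu\beta^2.\tag{14}$$

*Step 3: Eliminating $\beta$.* The function $\chi(s)=\mu s^4/(1-\mu s^2/\gamma)$ is finite and increasing on $[0,R]$. Maximizing a quadratic in $t$ shows that

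$$\mu s^2(s+t)^2\le\gamma t^2+\chi(s).$$

Let $Z=\sum_is_i(Z)u_iv_i^T$ be a singular value decomposition with $\|Z\|\le R$, and let $F$ have the shape of $Z^T$. Then

$$\mu\|(Z^T+F)Z\|_F^2=\mu\sum_is_i(Z)^2\|s_i(Z)v_i+Fu_i\|^2\le\gamma\|F\|_F^2+\sum_i\chi(s_i(Z)).$$

We apply this to the three quantities defining $\beta$:

- For $(\kappa cb)^T=(c+E^T)c^T$, take $Z=c^T$ and $F=E^T$.
- The matrix $\kappa b[c\ \ d]$ is the first block row of $(Z^T+F)Z$, with $Z=[c\ \ d]$ and $F=[E^T\ \ 0]^T$.
- Since $\|Y^2\|_F\le\|Y^TY\|_F$, the last quantity is covered by $Z=Y$ and $F=0$.

Passing to a submatrix does not increase singular values. Hence $\mu\beta^2\le\gamma\|E\|_F^2+\sum_i\chi(s_i)$, and (14) gives

$$\operatorname{Tr}[W_0H_1]\ge-\sum_i\chi(s_i).\tag{15}$$

*Step 4: The convex remainder.* Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H_1$, and let $\Pi_m$ project onto $m$ leading eigenvectors of $YY^T$. We use Ky Fan's principle $\sum_{i\le m}h_i\ge\operatorname{Tr}[\Pi_mH_1]$ and Horn's inequality $\sum_{i\le m}s_i(Y^l)\le\sum_{i\le m}s_i^l$ (see [15]). They give, for every $m$,

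$$\sum_{i\le m}h_i\ge\sum_{i\le m}\big[\gamma s_i^2-\gamma\eta\,s_i(Y^2)-2n_0s_i(Y^3)\big]\ge\sum_{i\le m}\psi(s_i),$$

where $\psi(s)=0.739s^2-0.131s^3$.

On $[0,R]$, the function $\psi$ is increasing and takes values in $[0,\frac45)$. Thus $(h_i)$ weakly majorizes $(\psi(s_i))$. Sums of a convex nondecreasing function respect weak majorization [15], so

$$\operatorname{Tr}\varphi_0(H_1)\ge\sum_i\frac{\psi(s_i)^2}{1-\psi(s_i)}.\tag{16}$$

*Step 5: A scalar comparison.* By (13), (15) and (16), it remains to show that $\psi^2/(1-\psi)>\chi$ on $(0,R]$. With $q=0.739-0.131s$, this is equivalent to

$$q^2-\mu+\mu q(1-q/\gamma)s^2>0 .$$

Here $0.586\le q\le0.739$, so $\mu q(1-q/\gamma)\ge0.097$. The left side is therefore at least $0.096-0.194s+0.114s^2$. This quadratic has negative discriminant and is positive. ∎
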